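\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{appendix}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A Short Proof of the Comparison Principle for\\ Robust Control with Gradient Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
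We give a short proof of the main theorem of \citet{Qi2025}, the comparison principle for the Hamilton-Jacobi-Bellman-Isaacs Equation with Gradient Uncertainty (GU-HJBI). After a small explicit change of the subsolution, the gradient of the localization term fits inside the adversary's uncertainty set. The theorem then follows from the Crandall-Ishii lemma and one Cauchy-Schwarz inequality. The proof covers every uncertainty radius $\epsilon>0$ and unbounded Lipschitz coefficients. It does not use uniform ellipticity, so it also settles the degenerate case left open in that paper. The original statement admits the endpoint $\epsilon=0$ as well, where there is no gradient uncertainty. We show by an explicit example that the statement is false at this endpoint, and we prove it there when the running cost is bounded below or the diffusion is bounded.
\end{abstract}

\noindent\textbf{Subject Classifications:} \\
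\textbf{Dynamic programming/optimal control:} robust control with unbounded coefficients. \\
\textbf{Stochastic models:} comparison of viscosity solutions, degenerate diffusions. \\
\textbf{Games/group decisions, stochastic:} Isaacs equations with quadratic gradient terms.

\section{Introduction}
\label{sec:introduction}

Dynamic programming turns a stochastic control problem into a partial differential equation for its value function. The equation identifies that function only if it has a single solution. For viscosity solutions, this is usually deduced from a comparison principle, which places every subsolution below every supersolution.

In robust control (e.g., \citealp{HansenSargent2008}), an adversary distorts the drift, and the equation acquires the quadratic term $\frac{\eta}{2}\norm{\sigma^T\nabla V}^2$. Motivated by approximate value functions in reinforcement learning, \citet{Qi2025} also lets the adversary replace $\nabla V$ by $\nabla V+\delta$, with $\norm{\delta}\le\epsilon$. The main theorem of that paper, Theorem 4.3, is a comparison principle for the resulting GU-HJBI equation under uniform ellipticity.

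Two features of the equation obstruct the textbook proof. First, the quadratic term depends on the state, so doubling the variables creates an error that is quadratic in a possibly large gradient. Second, $\sigma$ may grow linearly, so the cross term $\eta\,\delta^T\sigma\sigma^T\nabla V$ acts as a drift of quadratic growth, which interferes with localization. This leads to our question:

\textit{Can one elementary estimate remove both obstructions?}

It can. Adding a small convex, decreasing function of $u$ to the subsolution $u$ has two effects. It shrinks the gradient, which leaves room in the uncertainty set for the localization term. It also produces a favorable quadratic term, which pays for the remaining gradient error.

\subsection{Related Literature and Contributions}

\paragraph{Robust Control with Gradient Uncertainty.} The only earlier argument for the theorem that we know is in Appendix C of \citet{Qi2025}. It doubles the variables and passes to the limit term by term. It relies on bounds that are not established there (see Remark \ref{rem:original}). Remark 4.6 of that paper leaves degenerate diffusions as an open problem. We use none of its results.

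\paragraph{Viscosity Solutions.} Doubling of variables and localization are classical, and we follow \citet{CIL1992}. Our comparison proof quotes one result, the Crandall-Ishii lemma, which the original argument also quotes. That lemma concerns arbitrary semicontinuous functions and involves no equation.

\paragraph{Quadratic Gradient Terms.} Exponential changes of the unknown are a standard way to treat quadratic growth (see \citealp{BarlesMurat1995,Kobylanski2000}), and ours is a variant that is close to the identity. The closest comparison arguments are those of \citet{DaLioLey2006} and \citet{KoikeLey2011}. They multiply one of the two functions by a constant near $1$, use a weighted convexity inequality to derive an equation for the difference, and construct a strict supersolution of that equation. We borrow the convexity inequality and, as Koike and Ley do, tie the localization weight to the size of the perturbation. Their hypotheses bound the coefficient of the superlinear term uniformly in the state, which fails here. The step that appears to be new is the absorption of the localization gradient into the uncertainty set, in \eqref{eq:xi} below.

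\paragraph{Main Contributions.}
\begin{enumerate}
    \item \textbf{A Short Proof:} We prove comparison for every $\epsilon>0$, using two parameters and one doubling of variables. We need no bound on gradients or Hessians, no auxiliary equation and no strict supersolution.
    \item \textbf{Degenerate Diffusions:} The proof makes no use of uniform ellipticity, so that assumption can be dropped.
    \item \textbf{The Exact Range of Validity:} At $\epsilon=0$ the statement is false under the original hypotheses. Our theorem therefore covers every radius for which it is true.
\end{enumerate}

Section \ref{sec:formulation} sets out the equation. Section \ref{sec:well_posedness} states the comparison principle and its consequences. Section \ref{sec:endpoint} treats $\epsilon=0$, and Section \ref{sec:conclusion} concludes. The complete proof of the main theorem is Appendix \ref{app:comparison}. The other two appendices concern only the endpoint.

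\section{Problem Formulation and Background}
\label{sec:formulation}

Fix $\rho>0$, $\eta>0$, $\epsilon\ge0$ and a nonempty compact control set $\U\subset\R^k$. We denote controls by $a$ and keep $u$ for subsolutions. Vectors carry the Euclidean norm and matrices the Frobenius norm. The hypotheses on the data are those of \citet[Assumption 2.1]{Qi2025}.

\begin{assumption}[Standard Assumptions] \label{ass:standard}
The drift $f$, diffusion $\sigma$ and running cost $L$ map $\R^n\times\U$ into $\R^n$, $\R^{n\times m}$ and $\R$, respectively, and have the following properties.
\begin{itemize}
    \item[(A1)] \textbf{Continuity:} Each is jointly continuous in $(x,a)$.
    \item[(A2)] \textbf{Lipschitz Continuity:} Each is Lipschitz in $x$, with a constant independent of $a$.
    \item[(A3)] \textbf{Linear Growth:} $\norm{f}^2+\norm{\sigma}^2+|L|\le K_G(1+\norm{x}^2)$ for some constant $K_G$.
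\end{itemize}
\end{assumption}

For a vector $\xi\in\R^n$ and a symmetric matrix $X$, set
\[
h(x,a,\xi,X)\coloneqq L(x,a)+\xi^Tf(x,a)+\frac12\Tr\big(\sigma(x,a)\sigma(x,a)^TX\big)+\frac{\eta}{2}\norm{\sigma(x,a)^T\xi}^2.
\]
The \textbf{GU-HJBI equation} on $\R^n$ is
\begin{equation} \label{eq:pde}
    \rho V=H(x,\nabla V,D^2V),\qquad H(x,p,X)\coloneqq\min_{a\in\U}\ \max_{\norm{\delta}\le\epsilon}\ h(x,a,p+\delta,X).
\end{equation}
Here the adversary's drift distortion has been maximized out, by the identity $\max_{b\in\R^m}\{\xi^T\sigma b-\norm{b}^2/(2\eta)\}=\frac{\eta}{2}\norm{\sigma^T\xi}^2$. By compactness, the extrema in \eqref{eq:pde} are attained and $H$ is continuous.

We localize with $\psi(x)\coloneqq\sqrt{1+\norm{x}^2}$. Differentiation and (A2)--(A3) give
\begin{equation} \label{eq:psi}
    \norm{\nabla\psi}\le1,\qquad D^2\psi\le I/\psi,\qquad |L|+\norm{f}+\norm{\sigma}\le C\psi .
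\end{equation}

\section{Well-Posedness of the GU-HJBI Equation}
\label{sec:well_posedness}

\subsection{Viscosity Solutions and the Crandall-Ishii Lemma}

Let $J^{2,+}u(x)$ be the set of pairs $(\nabla\varphi(x),D^2\varphi(x))$, where $\varphi$ is $C^2$ near $x$ and $u-\varphi$ has a local maximum at $x$. Let $\bar J^{2,+}u(x)$ be the set of limits of pairs in $J^{2,+}u(x_j)$, where $x_j\to x$ and $u(x_j)\to u(x)$. Local minima define $J^{2,-}$ and $\bar J^{2,-}$ in the same way. We abbreviate upper and lower semicontinuous to USC and LSC.

\begin{definition}[Viscosity Solution]
A USC function $u$ is a \textbf{subsolution} of \eqref{eq:pde} if $\rho u(x)\le H(x,p,X)$ whenever $(p,X)\in J^{2,+}u(x)$. An LSC function $v$ is a \textbf{supersolution} if $\rho v(x)\ge H(x,p,X)$ whenever $(p,X)\in J^{2,-}v(x)$. A \textbf{solution} is a function with both properties.
\end{definition}

Since $H$ is continuous, these inequalities extend to $\bar J^{2,+}$ and $\bar J^{2,-}$. The next lemma is Theorem 3.2 of \citet{CIL1992} for a quadratic penalty.

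\begin{lemma}[Crandall-Ishii] \label{lem:ci}
Let $u_1$ be USC and $u_2$ be LSC on $\R^n$, and let $\alpha>0$. Suppose that $(x,y)$ maximizes $u_1(x)-u_2(y)-\frac{\alpha}{2}\norm{x-y}^2$, and put $q=\alpha(x-y)$. Then there are symmetric matrices $X,Y$ with $(q,X)\in\bar J^{2,+}u_1(x)$, $(q,Y)\in\bar J^{2,-}u_2(y)$ and
\begin{equation} \label{eq:ci}
    b^TXb-c^TYc\le3\alpha\norm{b-c}^2\qquad\text{for all }b,c\in\R^n.
\end{equation}
\end{lemma}

\subsection{Comparison Principle and Uniqueness}

\begin{theorem}[Comparison Principle] \label{thm:comparison}
Suppose that Assumption \ref{ass:standard} holds and $\epsilon>0$. If $u$ is a bounded USC subsolution and $v$ is a bounded LSC supersolution of \eqref{eq:pde}, then $u\le v$ on $\R^n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:comparison}. We perturb $u$, double the variables, and test $v$ against a slightly shortened copy of the adversary's best response to $u$.
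\end{proof}

\begin{corollary}[Uniqueness]
If Assumption \ref{ass:standard} holds and $\epsilon>0$, any two bounded solutions of \eqref{eq:pde} coincide.
\end{corollary}

\begin{remark}[On Ellipticity and Uncertainty Geometry]
The original statement also assumes $\sigma\sigma^T\ge\nu I$ for some $\nu>0$. Theorem \ref{thm:comparison} allows $\sigma$ to have any rank. Moreover, the ball in \eqref{eq:pde} may be replaced by any compact convex set $\Delta$ that contains it. Indeed, the vector $\xi-q$ in \eqref{eq:xi} is a convex combination of $\delta\in\Delta$ and $(\epsilon t/s)\nabla\psi(x)\in\Delta$, and the other estimates use only that $\Delta$ is bounded. This covers the boxes and ellipsoids of \citet[Section 7]{Qi2025}.
\end{remark}

\subsection{Existence of a Solution}

\begin{corollary}[Existence] \label{cor:existence}
If Assumption \ref{ass:standard} holds, $\epsilon>0$ and $B\coloneqq\sup_x|H(x,0,0)|$ is finite, then \eqref{eq:pde} has exactly one bounded continuous solution.
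\end{corollary}
\begin{proof}
The constants $-B/\rho$ and $B/\rho$ are a subsolution and a supersolution. Since $H$ is continuous and nondecreasing in $X$, Perron's construction \citep[Section 4]{CIL1992} gives a function $V$ between them whose USC envelope $V^*$ is a subsolution and whose LSC envelope $V_*$ is a supersolution. Theorem \ref{thm:comparison} gives $V^*\le V_*$, so $V$ is a continuous solution.
\end{proof}

\begin{remark}[On the Additional Hypothesis]
Theorem 4.5 of \citet{Qi2025} asserts existence with no such bound, but some restriction is needed. Take $n=1$, $f=0$, $\sigma=1$ and $L=|x|$. If $v$ were a bounded supersolution, then $v(x)+(x-R)^2$ would have a minimizer $x_R=R+O(1)$. There $\rho v(x_R)\ge|x_R|-1$, which is impossible for large $R$.
\end{remark}

\section{Analysis of the Case without Gradient Uncertainty}
\label{sec:endpoint}

Definition 3.1 of \citet{Qi2025} permits $\epsilon=0$, and \eqref{eq:pde} is then the usual equation of robust control. This value cannot be included in Theorem \ref{thm:comparison}, even under uniform ellipticity.

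\begin{proposition}[Failure of Comparison] \label{prop:failure}
Let $\epsilon=0$ and $n=2$, and let $\rho,\eta>0$ be arbitrary. There are data satisfying Assumption \ref{ass:standard} and $\sigma\sigma^T\ge I$ for which \eqref{eq:pde} has a bounded smooth solution $u$ and a bounded continuous supersolution $v$ with $u>v$ on a nonempty open set.
\end{proposition}
\begin{proof}
An explicit example is given in Appendix \ref{app:failure}.
\end{proof}

In the example, $L$ is unbounded below and $\sigma$ is unbounded. Both features are necessary.

\begin{proposition}[Comparison at the Endpoint] \label{prop:endpoint}
Theorem \ref{thm:comparison} remains true for $\epsilon=0$ if $L$ is bounded below or $\sigma$ is bounded.
\end{proposition}
\begin{proof}
The main argument applies with one additional error term. See Appendix \ref{app:endpoint}.
\end{proof}

\begin{remark}[On the Original Argument] \label{rem:original}
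Appendix C of \citet{Qi2025} takes the maximizers to stay in a compact set as the localization is removed. Its Step 4 also treats $\alpha(x-y)$ and $X$ as bounded when $\alpha\to\infty$. Doubling of variables does not supply these bounds. That argument never uses $\epsilon>0$, so Proposition \ref{prop:failure} shows that it cannot be completed as it stands.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Comparison for the GU-HJBI equation follows from a small change of unknown, the Crandall-Ishii lemma and the Cauchy-Schwarz inequality. The hypothesis that matters is the positive radius of the uncertainty set. With it, comparison holds for degenerate diffusions and unbounded Lipschitz data. Without it, comparison can fail even for a uniformly elliptic diffusion.

\newpage
\begin{appendices}
\part*{Appendices}
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:comparison}} \label{app:comparison}
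\begin{proof}
Let $M\coloneqq\sup(u-v)$. We use a small parameter $t>0$ and a large parameter $\alpha$. Constants $C$ may depend on the data, on $\epsilon$ and on $\sup|u|$, but not on $t$ or $\alpha$.

\medskip\noindent\textbf{Step 1: Perturbation and Doubling.}
With $K\coloneqq\sup u$, define
\[
\phi(r)\coloneqq r+\frac{t}{\eta}e^{4\eta(K-r)},\qquad w\coloneqq\phi(u),\qquad s\coloneqq te^{4\eta(K-u)}.
\]
Then $t\le s\le Ct$, $w=u+s/\eta$, $\phi'(u)=1-4s$ and $\phi''(u)=16\eta s$. Take $t$ so small that $\phi'>0$ on $[\inf u,\sup u]$. Then $s<1/4$ and $w$ is USC. Since $w\to u$ uniformly and $t\psi\downarrow0$ pointwise,
\[
M_t\coloneqq\sup(w-\epsilon t\psi-v)\to M\qquad\text{as }t\to0.
\]
The USC function $w(x)-\epsilon t\psi(x)-v(y)-\frac{\alpha}{2}\norm{x-y}^2$ tends to $-\infty$ at infinity. It therefore has a maximizer $(x,y)$, where its value is at least $M_t$. For fixed $t$, it follows that $x$ and $\alpha\norm{x-y}^2$ are bounded, so $x$ and $y$ converge to a common point $z_t$ along a sequence $\alpha\to\infty$. By semicontinuity,
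\[
M_t+\limsup\tfrac{\alpha}{2}\norm{x-y}^2\le(w-\epsilon t\psi-v)(z_t)\le M_t .
\]
Hence, along this sequence,
\begin{equation} \label{eq:limits}
    \omega\coloneqq\alpha\norm{x-y}^2+\norm{x-y}\to0,\qquad\text{and}\qquad \epsilon t\psi(z_t)\le M-M_t+Ct.
\end{equation}

\medskip\noindent\textbf{Step 2: Choosing the Adversary's Response.}
Apply Lemma \ref{lem:ci} to $w-\epsilon t\psi$ and $v$ to obtain $q,X,Y$, and write $s$ for $s(x)$. If $\varphi$ touches $w-\epsilon t\psi$ from above, then $\phi^{-1}(\varphi+\epsilon t\psi)$ touches $u$ from above. The chain rule, which passes to limits of jets, thus gives $(p,N)\in\bar J^{2,+}u(x)$ with
\begin{equation} \label{eq:chain}
    (1-4s)p=q+\epsilon t\nabla\psi(x),\qquad (1-4s)N=X+\epsilon tD^2\psi(x)-16\eta s\,pp^T.
\end{equation}
Let $a$ attain the minimum in $H(y,q,Y)$, and let $\delta$ maximize $h(x,a,p+\delta,N)$ over $\norm{\delta}\le\epsilon$. Set
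\begin{equation} \label{eq:xi}
    \xi\coloneqq(1-4s)p+(1-s)\delta=q+\epsilon t\nabla\psi(x)+(1-s)\delta .
\end{equation}
Then $\norm{\xi-q}\le\epsilon t+(1-s)\epsilon\le\epsilon$, so $\xi-q$ is an admissible perturbation. The two viscosity inequalities give
\begin{equation} \label{eq:difference}
    \rho\big((1-4s)u(x)-v(y)\big)\le(1-4s)\,h(x,a,p+\delta,N)-h(y,a,\xi,Y).
\end{equation}

\medskip\noindent\textbf{Step 3: Estimating the Difference.}
Subscripts $x$ and $y$ denote evaluation at $(x,a)$ and $(y,a)$. We use (A2), \eqref{eq:psi} and $\norm{\xi}\norm{x-y}\le C\omega$. Since $(1-4s)(p+\delta)=\xi-3s\delta$, the cost and drift terms satisfy
\begin{equation} \label{eq:first}
    (1-4s)\big(L_x+(p+\delta)^Tf_x\big)-\big(L_y+\xi^Tf_y\big)\le C\omega+Ct\psi(x).
\end{equation}
By \eqref{eq:chain}, and \eqref{eq:ci} summed over the columns of $\sigma_x$ and $\sigma_y$,
\begin{equation} \label{eq:second}
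    (1-4s)\Tr(\sigma_x\sigma_x^TN)-\Tr(\sigma_y\sigma_y^TY)\le C\omega+Ct\psi(x)-16\eta s\norm{\sigma_x^Tp}^2.
\end{equation}
For the quadratic terms, \eqref{eq:xi} gives
\begin{equation} \label{eq:split}
    (1-s)\,\sigma_x^T(p+\delta)=\sigma_y^T\xi+3s\,\sigma_x^Tp+(\sigma_x-\sigma_y)^T\xi .
\end{equation}
Apply the Cauchy-Schwarz inequality in the form
\[
\norm{b_1+b_2+b_3}^2\le\frac{\norm{b_1}^2}{1-2s}+\frac{\norm{b_2}^2}{s}+\frac{\norm{b_3}^2}{s},
\]
and multiply by $1-2s$. Since $(1-2s)(1-s)^2\ge1-4s$ and $s\ge t$, we obtain
\begin{equation} \label{eq:third}
    (1-4s)\norm{\sigma_x^T(p+\delta)}^2-\norm{\sigma_y^T\xi}^2\le9s\norm{\sigma_x^Tp}^2+C\omega^2/t.
\end{equation}
Adding \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} with weights $1$, $\frac12$ and $\frac{\eta}{2}$ bounds the right side of \eqref{eq:difference}. The terms in $\norm{\sigma_x^Tp}^2$ can be dropped because $9<16$. On the left side, $(1-4s)u(x)-v(y)\ge w(x)-v(y)-Ct\ge M_t-Ct$. As $\psi\ge1$, we conclude that
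\begin{equation} \label{eq:key}
    \rho M_t\le C\big(t\psi(x)+\omega+\omega^2/t\big).
\end{equation}
Let $\alpha\to\infty$. By \eqref{eq:limits}, $\rho M_t\le Ct\psi(z_t)\le\frac{C}{\epsilon}(M-M_t+Ct)$. Letting $t\to0$ gives $\rho M\le0$.
\end{proof}

\section{Proof of Proposition \ref{prop:failure}} \label{app:failure}
\begin{proof}
It suffices to treat $\eta=1$, since dividing $u$, $v$ and $L$ by $\eta$ then gives the general case. Write $x=(x_1,x_2)$, and put $\theta\coloneqq x_2/\sqrt{x_1}$ for $x_1>0$.

\medskip\noindent\textbf{Step 1: The Data and the Solution.}
Fix $g\in C_c^\infty(\R)$ with $g'(0)=8$. The function $G(\theta)\coloneqq g'(\theta)(\frac14-2\theta)$ has $G(0)=2$. Let $\kappa>0$ be a Lipschitz constant for $G$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
u\coloneqq\chi(x_1)g(\theta),\qquad d\coloneqq\chi(x_1)\,(x_1,\ x_1^{3/4})^T,
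\]
both extended by zero to $x_1\le0$. Take $\U=[-1,1]$, $f\coloneqq(0,\kappa ax_1)^T$, $\sigma\coloneqq[\,d\ \ I\,]\in\R^{2\times3}$ and
\[
L\coloneqq\rho u-f^T\nabla u-\tfrac12\Tr(\sigma\sigma^TD^2u)-\tfrac12\norm{\sigma^T\nabla u}^2 .
\]
Then $h(x,a,\nabla u,D^2u)=\rho u$ for every $a$, so $u$ is a bounded smooth solution. Also $\sigma\sigma^T=dd^T+I\ge I$, and $f$ and $\sigma$ are Lipschitz in $x$, uniformly in $a$.

It remains to check that $L$ is Lipschitz. On $x_1\ge2$, say that $x_1^\gamma\Gamma(\theta)$ has order $\gamma$ if $\Gamma\in C_c^\infty(\R)$. The derivative $\partial_1$ lowers the order by $1$, and $\partial_2$ lowers it by $\frac12$. The function $u$ has order $0$. Hence $x_1\partial_2u$ has order $\frac12$, the terms of $d^T\nabla u$ have orders $0$ and $\frac14$, and those of $d^TD^2u\,d$ have orders $0$, $\frac14$ and $\frac12$. So $L$ is a finite sum of terms of order at most $\frac12$, with coefficients bounded in $a$, and its gradient is bounded. On $x_1\le2$, the smooth function $L$ vanishes outside a fixed compact set. This proves (A1) and (A2), and (A3) follows.

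\medskip\noindent\textbf{Step 2: The Candidate Supersolution.}
For a small $\tau\in(0,\frac12)$, set
\[
\zeta\coloneqq\tau-x_1^{-1/4}-x_2^2x_1^{-3/2},\qquad\Omega\coloneqq\{x_1>0,\ \zeta>0\}.
\]
The set $\Omega$ is open and nonempty, and it lies in $\{x_1>16\}$. Let $v\coloneqq u-\zeta$ on $\Omega$ and $v\coloneqq u$ elsewhere. Then $v$ is bounded and continuous, $v\le u$, and $v<u$ on $\Omega$.

A test function touching $v$ from below at a point outside $\Omega$ also touches $u$ from below there, so the supersolution inequality holds at such points. In $\Omega$, the function $v$ is smooth, and expanding the square gives $H(x,\nabla v,D^2v)=\rho u-Q$, where
\[
Q\coloneqq\kappa x_1|\partial_2\zeta|+\tfrac12\Tr(\sigma\sigma^TD^2\zeta)+\nabla u^T\sigma\sigma^T\nabla\zeta-\tfrac12\norm{\sigma^T\nabla\zeta}^2 .
\]
We must therefore show that $Q\ge\rho\zeta$ on $\Omega$.

\medskip\noindent\textbf{Step 3: Verifying the Inequality.}
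Put $r\coloneqq x_1^{-1/4}$ and $b\coloneqq r\theta$, so that $\zeta=\tau-r-b^2$. On $\Omega$ we have $r<\tau$ and $|b|<\sqrt\tau$. Differentiation gives
\begin{align*}
x_1\partial_2\zeta&=-2\theta, & d^TD^2\zeta\,d&=-2+6b-\tfrac{5}{16}r-\tfrac{15}{4}b^2,\\
d^T\nabla u&=r^{-1}g'(\theta)\big(1-\tfrac12b\big), & d^T\nabla\zeta&=\tfrac14r-2b+\tfrac32b^2=r\big(\tfrac14-2\theta+\tfrac32\theta b\big).
\end{align*}
All error terms below are uniform on $\Omega$, with constants independent of $\tau$. Since $g$ has compact support, $(d^T\nabla u)(d^T\nabla\zeta)=G(\theta)+O(\sqrt\tau)$. Also $(d^T\nabla\zeta)^2=O(\tau)$. The identity matrix in $\sigma\sigma^T=dd^T+I$ contributes $O(\tau)$ to $Q$, because $\nabla u$ is bounded and $\nabla\zeta$ and $D^2\zeta$ are $O(r)$. Using $G(\theta)\ge2-\kappa|\theta|$, we find
\[
Q=2\kappa|\theta|-1+G(\theta)+O(\sqrt\tau)\ge1-C\sqrt\tau .
\]
For small $\tau$ this exceeds $\rho\tau$, and $\rho\tau\ge\rho\zeta$.
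\end{proof}

\section{Proof of Proposition \ref{prop:endpoint}} \label{app:endpoint}
\begin{proof}
Follow Appendix \ref{app:comparison} with an independent weight $\beta>0$ in place of $\epsilon t$, and with $\delta=0$ and $\xi=q$. Constants are now also independent of $\beta$. Step 1 gives $\omega\to0$ and a limit point $z$ at which $M_{t,\beta}\coloneqq\sup(w-\beta\psi-v)$ is attained. Inequality \eqref{eq:difference} is unchanged.

Since $(1-4s)p=q+\beta\nabla\psi(x)$, the right side of \eqref{eq:first} becomes $C\omega+C\beta\psi(x)+4sL_x^-$, where $L^-\coloneqq\max(-L,0)$. In \eqref{eq:second}, $t\psi(x)$ becomes $\beta\psi(x)$. The last vector in \eqref{eq:split} gains the summand $\beta\sigma_x^T\nabla\psi(x)$. In place of \eqref{eq:key} we therefore obtain
\[
\rho M_{t,\beta}\le C\Big(t+tL_x^-+\beta\psi(x)+\omega+\frac{\omega^2+\beta^2\norm{\sigma_x}^2}{t}\Big).
\]
If $\sigma$ is bounded, take $\beta=t$. This is then \eqref{eq:key} for the localization $t\psi$, and the proof ends as before.

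If $L$ is bounded below, let $\alpha\to\infty$ and use \eqref{eq:psi} to get
\[
\rho M_{t,\beta}\le C\big(t+\gamma+\gamma^2/t\big),\qquad\gamma\coloneqq\beta\psi(z)\le\sup(w-v)-M_{t,\beta}.
\]
As $\beta\to0$ with $t$ fixed, $M_{t,\beta}\to\sup(w-v)\ge M$, and so $\gamma\to0$. Hence $\rho M\le Ct$, and letting $t\to0$ gives $M\le0$.
\end{proof}

\end{appendices}

\end{document}
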